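# The Limits of Complexity in a Noisy Gaussian World: An Optimal Rotation-Invariant Forecast and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

An investor predicts returns from $T$ observations of $P$ features that are measured with error. Features, errors and returns are jointly Gaussian and i.i.d. over time. We construct one forecast, which uses no knowledge of the coefficients or the covariance matrices, and prove that it is asymptotically as good as every rotation-invariant strategy, even one tuned to the true parameters. The result holds for arbitrary coefficients with bounded return variance, provided that $P\le T^{2-\eta}$ for some $\eta>0$ and the condition number of the observed features is polynomial in $T$. The smallest mean squared error in this class is the expected harmonic mean of the spectrum of returns along the eigenvectors of the Gram matrix. We evaluate it explicitly for Gaussian coefficients and $P$ proportional to $T$. We then study features that are noisy random combinations of order $T$ latent factors with unobserved loadings. There the bound applies to all strategies. If the noise variance grows like $(P/T)^{\vartheta}$, very complex models recover the noise-free performance when $\vartheta<1/2$ and lose all predictability when $\vartheta>1/2$. We compute the limit at $\vartheta=1/2$.

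Keywords: Portfolio choice, machine learning, measurement error, random matrix theory

JEL classification: C53, G11, G17

## 1 Introduction

Return forecasts increasingly rest on thousands of features, few of which are measured exactly. Kelly, Malamud, and Zhou (2024), henceforth KMZ, show that more features improve a properly tuned ridge regression. Cartea, Jin, and Shi (2025), henceforth CJS, add measurement error. For independent features, they show that noise lowers the R-squared and the Sharpe ratio, and that an interior optimal complexity can appear when the noise in each feature grows with the number of features.

Both results concern ridge regression. In a Gaussian model with isotropic coefficients and no noise, ridge is the Bayes rule, so its limits bind every investor. With noisy, correlated features this is no longer true. A fall in the performance of ridge may mean that information has been lost, or only that ridge fails to use it. This raises the question: *What is the best performance that a learning method can extract from many noisy features of unknown covariance, and how fast can the noise grow before complexity stops paying?*

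We answer it for i.i.d. Gaussian data, and we make two main contributions.

First, we identify the best *rotation-invariant* strategy. Such a strategy is unaffected when all feature vectors are multiplied by the same orthogonal matrix. Examples are ridge, principal components regression, partial least squares, Gaussian kernel regression, random Fourier features, and fully connected networks trained by gradient descent from i.i.d. Gaussian weights. Our rule expands past returns in the eigenvectors of the Gram matrix and averages the squared coordinates over short blocks. It then predicts as if these averages were the true variances.

Theorem 1 shows that this rule recovers the whole conditional distribution of the next return, given all rotation-invariant information. It is therefore asymptotically optimal for both the R-squared and the Sharpe ratio. The theorem needs bounded return variance, $P\le T^{2-\eta}$, and a polynomial condition number, but no prior on the coefficients and no limiting spectrum. Theorem 2 evaluates the optimum for Gaussian coefficients and $P$ proportional to $T$, and it characterizes when ridge attains it.

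Second, we find the critical growth rate of noise for redundant features. We let the features be noisy Gaussian combinations of order $T$ latent factors, with loadings that the investor does not observe. Theorem 3 gives the best performance over *all* strategies when $T\ll P\le T^{2-\eta}$. It depends on the noise variance $a$ only through $a^2T/P$. Linear growth of noise, which CJS assume, eventually defeats every method. Growth slower than the square root of complexity costs nothing in the limit, although it drives the forecast of every ridge regression with a nonnegative penalty to zero.

Our work builds on the exact analysis of ridge regression (Dobriban and Wager, 2018; Hastie et al., 2022). Dicker (2016) proves optimality of ridge for isotropic features. Wu and Xu (2020) optimize weighted penalties using population covariances, and Kobak et al. (2020) show that the best penalty can be negative. Kelly et al. (2023) optimize over spectral shrinkage rules for portfolios. A recent preprint (arXiv:2612.42617) obtains minimax rates for prediction with measurement error. To our knowledge, the exact optimum over all nonlinear invariant rules, for a general unknown covariance, is new. It also gives a benchmark for the debate on what complex return models learn (Kelly and Malamud, 2025; Nagel, 2025; Guo et al., 2026).

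Several ingredients have known counterparts. Ng (2004) uses rotation invariance to prove lower bounds for learning algorithms. The harmonic mean parallels Kolmogorov's (1941) interpolation formula for stationary sequences, and the block averages follow blockwise Stein estimation (Cavalier and Tsybakov, 2001). Our limiting formulas contain the eigenvector overlaps of Ledoit and Péché (2011) and Bun et al. (2016). The square-root scale is familiar from detecting a single spike (Baik et al., 2005). Our key identity is an integration by parts of the type used for orthogonal matrix integrals (Collins et al., 2009). The new step is to deduce from it that the score of returns, given the Gram matrix, is close to a blockwise Stein rule.

Section 2 sets out the model, and Section 3 defines the forecast. Section 4 states the results, and Section 5 concludes. All proofs are in Appendix A.

## 2 Model

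### 2.1 Asset dynamics

As in CJS, excess returns and observed features are

$$R_{t+1}=F_t^\top\beta+\epsilon_{t+1},\qquad \tilde F_t=F_t+\Phi^{1/2}Y_t\in\mathbb R^P .$$

**Assumption 1.** *The triples $(F_t,Y_t,\epsilon_{t+1})$ are i.i.d. Their three components are independent centered Gaussians with covariances $\Psi$, $I_P$ and $1$. The matrix $\Sigma=\Psi+\Phi$ is positive definite.*

Put $n=T+1$. Let $X$ be the $n\times P$ matrix with rows $\tilde F_1,\dots,\tilde F_n$, and let $y=(R_2,\dots,R_{n+1})^\top$. Gaussian conditioning gives

$$y=X\gamma+s\,e,\qquad e\sim N(0,I_n)\text{ independent of }X, \tag{1}$$

where $\gamma=\Sigma^{-1}\Psi\beta$ and $s^2=1+\beta^\top(\Psi-\Psi\Sigma^{-1}\Psi)\beta$. The proofs use only (1), the i.i.d. $N(0,\Sigma)$ rows of $X$, and $s\ge1$. We write $\sigma^2=\mathbb E y_n^2$, and $\kappa$ for the condition number of $\Sigma$.

The investor sees $X$ and the first $T$ returns, and she wants to predict $y_n$. Let $y^\circ$ be $y$ with its last entry replaced by zero.

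### 2.2 Strategies and performance evaluation

A *strategy* is a possibly randomized function of $(X,y^\circ)$. We evaluate a forecast $f$ and a position $\pi$ by

$$\mathrm{MSE}(f)=\mathbb E(y_n-f)^2,\qquad \mathrm R^2(f)=1-\frac{\mathrm{MSE}(f)}{\mathbb E y_n^2},\qquad \mathrm{SR}(\pi)=\frac{\mathbb E[\pi y_n]}{\sqrt{\mathbb E[\pi^2y_n^2]}}.$$

Expectations include the training sample, and $0/0=0$.

A strategy is *rotation-invariant* if its conditional law given the data is unchanged when $X$ is replaced by $XO$, for every orthogonal $O$. It may depend on the true $(\Sigma,\gamma,s)$ in any way.

Let $G=XX^\top$ be the Gram matrix, and define

$$\mu=\mathbb E[y_n\mid G,y^\circ],\qquad v=\operatorname{Var}(y_n\mid G,y^\circ).$$

**Lemma 1.** *Every rotation-invariant strategy satisfies*

$$\mathrm{MSE}\ge \mathrm{MSE}_*:=\mathbb E v,\qquad \mathrm{SR}^2\le \mathrm{SR}_*^2:=\mathbb E\frac{\mu^2}{\mu^2+v}.$$

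*The forecast $\mu$ and the position $\mu/(\mu^2+v)$ attain these bounds. The bounds hold for all strategies if the features are first multiplied by an unobserved, uniformly distributed orthogonal matrix.*

The optimal position is that of Hansen and Richard (1987). By the last statement, no forecast of any kind can guarantee an error below $\mathrm{MSE}_*$ for every orientation of the features. The difficulty is that $\mu$ and $v$ are ratios of integrals over the orthogonal group, and they depend on unknown parameters.

## 3 Spectral regression

Write $G=U\Lambda U^\top$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and with $U$ drawn uniformly among the ordered eigenbases. Fix an integer $L\le n$. Divide $\{1,\dots,n\}$ into consecutive blocks $B$ with $L\le |B|<2L$. Let $\Pi_B$ project onto the eigenvectors in block $B$, and set

$$k_B(y)=\frac{|\Pi_By|^2}{|B|},\qquad W(y)=\sum_B\frac{\Pi_B}{k_B(y)}.$$

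The numbers $k_B(y)$ form a smoothed periodogram of returns, in which the eigenvalues of $G$ play the role of frequencies. With $W^\circ=W(y^\circ)$, the *spectral rule* is

$$\hat\mu=-\frac{(W^\circ y^\circ)_n}{W^\circ_{nn}},\qquad \hat v=\frac1{W^\circ_{nn}},\qquad \hat\pi=\frac{\hat\mu}{\hat\mu^2+\hat v}. \tag{2}$$

Thus $\hat\mu$ and $\hat v$ are the conditional moments of the last coordinate of a Gaussian vector with precision matrix $W^\circ$. Replacing $W^\circ$ by $(G/T+zI)^{-1}$ gives the ridge forecast with penalty $z$. Ridge treats the spectrum of returns as affine in $\lambda$, whereas (2) estimates it.

The harmonic mean of the periodogram is

$$\mathcal H=\Big(\frac1n\sum_B\frac{|B|}{k_B(y)}\Big)^{-1}.$$

## 4 Theoretical properties of spectral regression

### 4.1 Optimality

**Theorem 1.** *There are universal constants $L_0$ and $C_0$ with the following property. Let Assumption 1 hold, let $L_0\le L\le n$, and put $C=C_0\sigma^{C_0}$ and*

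$$\delta^2=\frac1L+\frac{L\sqrt{n+P}\,\log(\kappa(n+P))}{n}.$$

*(i) The spectral rule recovers the conditional law of the return:*

$$\mathbb E(\hat\mu-\mu)^2+\mathbb E|\hat v-v|+\mathbb E\,d_{\rm TV}\big(\mathrm{Law}(y_n\mid G,y^\circ),\,N(\hat\mu,\hat v)\big)\le C\delta .$$

*(ii) It is nearly optimal among rotation-invariant strategies:*

$$\mathrm{MSE}(\hat\mu)\le\mathrm{MSE}_*+C\delta,\qquad \max\{\mathrm{SR}(\hat\pi),0\}^2\ge \mathrm{SR}_*^2-C\sqrt\delta .$$

*(iii) We have $\mathbb E|\hat v-\mathcal H|\le C\delta$ and*

$$|\mathrm{MSE}_*-\mathbb E\mathcal H|\le C\delta .$$

From now on we take $L=\lceil\log T\rceil$. Then $\delta\to0$ whenever $P\le T^{2-\eta}$ for a fixed $\eta>0$ and $\kappa$ is polynomial in $T$.

The theorem allows strong factors, heterogeneous and correlated noise, and any alignment between $\beta$, $\Psi$ and $\Phi$. In this model, passing the features through a nonlinear invariant learner of any width or depth cannot improve asymptotically on (2).

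Part (iii) also gives an interpretation of predictability. The arithmetic mean of the periodogram is the sample second moment of returns. The learnable part of returns is therefore the gap between the arithmetic and harmonic means of their spectrum.

### 4.2 Asymptotic results

We now evaluate the optimum. When parameters are random, performance measures also average over them.

**Assumption 2.** *We have $P/T\to c\in(0,\infty)$, and the following hold.*

*(a) The eigenvalues $x_j$ of $\Sigma$ stay in a compact subset of $(0,\infty)$, and their empirical distribution converges to $H$.*

*(b) The pair $(\gamma,s)$ is independent of $(X,e)$, and $\gamma\sim N(0,\Gamma)$ with $P\|\Gamma\|$ bounded. Also $s\ge1$ has bounded moments of every order, and $s\to s_*$ in probability.*

*(c) If $o_j$ are the eigenvectors of $\Sigma$, the measure with mass $x_j\,o_j^\top\Gamma o_j$ at $x_j$ converges weakly to a measure $Q\ne0$.*

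The measure $Q$ allocates predictable variance across the spectrum. The limiting return variance is $\sigma_*^2=s_*^2+Q(\mathbb R)$. In the model of CJS with $\beta\sim N(0,bI_P/P)$ and $\Phi=aI_P$,

$$Q(dx)=b\,(x-a)^2x^{-1}H(dx). \tag{3}$$

Let $\varrho$ be the limiting spectral law of $G/T$. Its Stieltjes transform $m(u)=\int\varrho(d\lambda)/(\lambda-u)$ is the solution in the upper half-plane of

$$u=-\frac1m+c\int\frac{x\,H(dx)}{1+xm}. \tag{4}$$

It extends continuously to $\mathbb R\setminus\{0\}$, where $\varrho$ has density $\operatorname{Im}m/\pi$. In addition, $\varrho$ has mass $(1-c)_+$ at zero (Silverstein and Choi, 1995). Define, $\varrho$-almost everywhere,

$$k(0)=s_*^2,\qquad k(\lambda)=s_*^2+\int\frac{Q(dx)}{|1+x\,m(\lambda)|^2}\quad(\lambda>0).$$

Finally, for $Z\sim N(0,1)$, define the increasing function

$$\mathcal S(r)=\Big(\mathbb E\frac{rZ^2}{1-r+rZ^2}\Big)^{1/2},\qquad 0\le r<1.$$

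**Theorem 2.** *Let (1) and Assumption 2 hold.*

*(i) The best R-squared among rotation-invariant strategies converges to*

$$r=1-\Big(\sigma_*^2\int\frac{\varrho(d\lambda)}{k(\lambda)}\Big)^{-1}>0,$$

*and the best Sharpe ratio converges to $\mathcal S(r)$. The spectral rule attains both limits.*

*(ii) Ridge regression with some fixed penalty $z>0$ attains $r$ if and only if $Q(dx)$ is proportional to $xH(dx)$.*

By (3), ridge attains the optimum for every spectrum when $a=0$. When $a>0$, it does so only if $H$ is a point mass. The independent-feature case solved by CJS is thus exactly the case in which isotropic noise leaves ridge optimal.

### 4.3 Redundant features

The experiments of CJS add noise to many features built from the same underlying predictors. We study a linear Gaussian version of that design.

**Assumption 3.** *The latent factors $f_t\sim N(0,I_d)$ are i.i.d., with $d/T\to c_0\in(0,\infty)$, and*

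$$R_{t+1}=\theta^\top f_t+\epsilon_{t+1},\qquad \tilde F_t=\Omega f_t+\sqrt a\,Y_t .$$

*Here $\theta\sim N(0,bI_d/d)$ with $b>0$, the entries of $\Omega$ are i.i.d. $N(0,1/d)$, and $Y_t,\epsilon_{t+1}$ are i.i.d. standard Gaussian. All these variables are independent. The investor observes only noisy features and past returns.*

Given $(\Omega,\theta)$, equation (1) holds with $s\ge1$. The law of $\Omega$ is rotation-invariant, so Lemma 1 bounds all strategies.

Let $\nu$ be the Marchenko–Pastur law with mean one and ratio $1/c_0$. For $0<\tau<\infty$, let $\varrho_\tau$ be its free convolution with a semicircle law of variance $\tau$. The Stieltjes transform of $\varrho_\tau$ solves

$$m_\tau(u)=\int\frac{\nu(dx)}{x-u-\tau m_\tau(u)}.$$

Put $\xi_\tau(\lambda)=\lambda+2\tau\operatorname{Re}m_\tau(\lambda)$, and define

$$r(\tau)=1-\Big(\int\frac{(1+b)\,\varrho_\tau(d\lambda)}{1+b\,\xi_\tau(\lambda)}\Big)^{-1},\qquad r(0)=1-\Big(\int\frac{(1+b)\,\nu(dx)}{1+bx}\Big)^{-1},\qquad r(\infty)=0 .$$

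The value $r(0)$ is the best limiting R-squared of an investor who observes the factors without error.

**Theorem 3.** *Let Assumption 3 hold. Suppose that $P/T\to\infty$, that $P\le T^{2-\eta}$ for some $\eta>0$, that $a$ is bounded away from zero, and that*

$$a^2T/P\to\tau\in[0,\infty].$$

*(i) The best R-squared over all strategies converges to $r(\tau)$, and the best Sharpe ratio converges to $\mathcal S(r(\tau))$. The spectral rule attains both limits.*

*(ii) For $0<\tau<\infty$ we have $0<r(\tau)<r(0)$. Moreover, $r(\tau)\to r(0)$ as $\tau\to0$, and $r(\tau)\to0$ as $\tau\to\infty$.*

*(iii) If $a\to\infty$, ridge forecasts converge to zero in probability, uniformly over penalties $z\ge0$.*

### 4.4 A note on the growth of noise

KMZ and CJS first let $T\to\infty$ and then vary complexity. In that order of limits, our results give the following.

**Corollary 1.** *Let Assumption 3 hold with $P/T\to c$ and $a=a_1c^{\vartheta}$, where $a_1>0$ and $\vartheta\ge0$. The best R-squared over all strategies converges to a limit $r_c\in(0,r(0)]$, and the best Sharpe ratio converges to $\mathcal S(r_c)$. Moreover, $r_c\to0$ as $c\to0$, and*

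$$\lim_{c\to\infty}r_c=\begin{cases}r(0),&\vartheta<1/2,\\ r(a_1^2),&\vartheta=1/2,\\ 0,&\vartheta>1/2.\end{cases}$$

Below the square root, very complex models approach the highest possible performance. Above it, performance is positive at each finite complexity and vanishes at both extremes. The virtue of complexity is then limited for every method and every $a_1>0$.

An investor who knew $\Omega$ could recover the factors with error covariance $a(\Omega^\top\Omega)^{-1}$, which is close to $(ad/P)I_d$. This error vanishes for every $\vartheta<1$. Having to learn the loadings from the same sample lowers the tolerable exponent to $1/2$. Ridge with a nonnegative penalty tolerates no unbounded growth in terms of R-squared, because the noise itself adds a penalty of size $a$ to $G/P$.

## 5 Conclusion

For i.i.d. Gaussian data, under mild bounds on dimension and conditioning, one feasible rule attains the best rotation-invariant R-squared and Sharpe ratio. Its error is the harmonic mean of the spectrum of returns. In a latent factor model with unobserved random loadings, this rule is optimal among all strategies, and complexity fully overcomes noise exactly when the noise variance grows more slowly than the square root of complexity.

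The lower bound uses Gaussianity and a linear return equation. It does not cover nonlinear or serially dependent returns and features. Nor does it constrain strategies, such as the lasso, that exploit prior knowledge of a meaningful coordinate system. We have not optimized the convergence rates or tested the rule on market data.

## A Proofs

Throughout, $C$ denotes a universal constant times a fixed power of $\sigma$, and $\|\cdot\|_p$ is the $L^p$ norm. Only finitely many values of $p$ are used. We choose $L_0$ so that $\|j/\chi^2_j\|_p\le C$ for all of them whenever $j\ge L_0-1$. We also use that a noncentral chi-square is stochastically larger than the central one.

### A.1 Proof of Lemma 1

Two matrices have the same Gram matrix exactly when they differ by a right orthogonal factor. An invariant strategy is therefore a randomized function of $(G,y^\circ)$. The first bound follows by conditioning. The second follows from

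$$\mathbb E[\pi y_n]=\mathbb E[\pi\mu],\qquad \mathbb E[\pi^2y_n^2]=\mathbb E[\pi^2(\mu^2+v)],$$

and the Cauchy–Schwarz inequality, which also gives the case of equality. Any strategy applied to $XO$, with $O$ uniform and independent of the data, is an invariant strategy applied to $X$. ∎

### A.2 Rotations of singular vectors

Fix $\lambda_1>\dots>\lambda_r$ and a symmetric matrix $A$. Let the orthonormal frame $V=(v_1,\dots,v_r)$ have density proportional to

$$\exp\Big(-\frac12\sum_{i=1}^r\lambda_i\,v_i^\top Av_i\Big) \tag{5}$$

with respect to the uniform law. Put

$$N_{ij}=v_i^\top Av_j,\qquad \alpha_i=\mathbb EN_{ii},\qquad D_{ij}=(\lambda_i-\lambda_j)N_{ij}.$$

For $i\ne j$, let $\mathcal L_{ij}$ be the derivative along the rotation with $\dot v_i=v_j$ and $\dot v_j=-v_i$. For an interval $I$ of indices, $\Delta_I\lambda$ and $\Delta_I\alpha$ denote the ranges of $\lambda_i$ and $\alpha_i$ over $I$.

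**Lemma 2.** *(i) For smooth $\varphi$, $\mathbb E[\mathcal L_{ij}\varphi]=\mathbb E[\varphi D_{ij}]$.*

*(ii) We have $\mathbb ED_{ij}^2=(\lambda_i-\lambda_j)(\alpha_j-\alpha_i)$. In particular, $\alpha_i$ is nondecreasing in $i$.*

*(iii) Let $M$ be symmetric with $\|M\|\le1$, and put $M_{ij}=v_i^\top Mv_j$. Then*

$$\frac1{|I|^2}\sum_{i,j\in I}\mathbb E(M_{ii}-M_{jj})^2\le\frac4{|I|}+2\sqrt{\frac{\Delta_I\lambda\,\Delta_I\alpha}{|I|}} .$$

*Proof.* The rotation preserves the uniform law, and $\mathcal L_{ij}$ applied to the logarithm of (5) equals $-D_{ij}$. Integration by parts gives (i). Taking $\varphi=D_{ij}$ and using $\mathcal L_{ij}N_{ij}=N_{jj}-N_{ii}$ gives (ii).

For (iii), take $\varphi=M_{ij}(M_{ii}-M_{jj})$. Then $\mathcal L_{ij}\varphi=4M_{ij}^2-(M_{ii}-M_{jj})^2$, so

$$\mathbb E(M_{ii}-M_{jj})^2\le4\,\mathbb EM_{ij}^2+2\,\mathbb E|M_{ij}D_{ij}|.$$

Average over $i,j\in I$. Then use $\sum_{i,j\in I}M_{ij}^2\le|I|$, part (ii), and the Cauchy–Schwarz inequality. ∎

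Part (ii) drives the argument. The product of two increments of monotone sequences is small for most neighboring indices. Hence the law of $V$ is nearly invariant under rotations within most short blocks.

### A.3 The score of returns

Let $r=\min(n,P)$. Write $X=\sum_{i\le r}\sqrt{\lambda_i}\,u_iv_i^\top$, where the $u_i$ are the columns of $U$.

For a standard Gaussian matrix, $U$, $V$ and $\Lambda$ are independent, and $U,V$ are uniform. The density for general $\Sigma$, relative to the standard one, depends only on $(\Lambda,V)$. Thus $U$ is uniform and independent of $(\Lambda,V)$. Given $\Lambda$, the frame $V$ has law (5) with $A=\Sigma^{-1}$.

Set

$$w=U^\top y=\zeta+sg,\qquad \zeta_i=\sqrt{\lambda_i}\,v_i^\top\gamma\ \ (i\le r),\qquad \zeta_i=0\ \ (i>r).$$

Here $g=U^\top e$ is standard Gaussian and independent of $(U,\Lambda,V)$. In particular, $U$ is independent of $(\Lambda,w)$. The gradient of the log density of $w$ given $\Lambda$ is

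$$S=-\mathbb E[g\mid\Lambda,w]/s .$$

Write $k_B=k_B(y)=|w_B|^2/|B|$, and define $\hat S$ blockwise by $\hat S_B=-w_B/k_B$.

**Lemma 3.** *We have $n^{-1}\mathbb E|S-\hat S|^2\le C\delta^2$.*

*Proof.* In each block, split $S_B$ into its component along $\phi=w_B/|w_B|$ and its orthogonal component $S_B^\perp$. Given $(\Lambda,V)$, we have $\|\,|w_B|^{-2}\|_p\le C/(Ls^2)$.

*Step 1: the radial component.* We use the second-order Stein formula (Bellec and Zhang, 2021). For standard Gaussian $g$ and a vector field $f$ in the Gaussian Sobolev space $W^{1,2}$,

$$\mathbb E(g^\top f-\operatorname{div}f)^2=\mathbb E|f|^2+\mathbb E\operatorname{tr}\big((\nabla f)^2\big).$$

Apply it to $f=\phi/s$ as a function of $g_B$, conditionally on $\zeta$. Here $\nabla f=(I-\phi\phi^\top)/|w_B|$. By Jensen's inequality,

$$\mathbb E\Big(\phi^\top S_B+\frac{|B|-1}{|w_B|}\Big)^2\le\frac1{s^2}+(|B|-1)\,\mathbb E|w_B|^{-2}\le C .$$

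Since $\hat S_B=-|B|\phi/|w_B|$, it follows that

$$\mathbb E|S_B-\hat S_B|^2\le C+\mathbb E|S_B^\perp|^2. \tag{23a}$$

*Step 2: the orthogonal component.* Condition on $\Lambda$. For distinct $i,j\le r$, put $t=\sqrt{\lambda_i/\lambda_j}$. Then $\mathcal L_{ij}\zeta_i=t\zeta_j$ and $\mathcal L_{ij}\zeta_j=-t^{-1}\zeta_i$. For a smooth, compactly supported $\varphi(w)$, Lemma 2(i) gives

$$\mathbb E[t\zeta_j\partial_i\varphi-t^{-1}\zeta_i\partial_j\varphi]=\mathbb E[\varphi D_{ij}].$$

Gaussian integration by parts gives

$$\mathbb E[\zeta_j\partial_i\varphi]=\mathbb E[\zeta_jg_i\varphi]/s,\qquad \mathbb E[g_j\partial_i\varphi-g_i\partial_j\varphi]=0.$$

By the definition of the score,

$$\mathbb E[w_j\partial_i\varphi-w_i\partial_j\varphi]=\mathbb E[\varphi\,(w_iS_j-w_jS_i)].$$

Combining these identities,

$$w_iS_j-w_jS_i=\mathbb E\Big[D_{ij}-\frac{(t-1)\zeta_jg_i}{s}+\frac{(t^{-1}-1)\zeta_ig_j}{s}\,\Big|\,\Lambda,w\Big]. \tag{6}$$

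Consider a block $B\subset\{1,\dots,r\}$, and let $\ell_B$ be the range of $\log\lambda_i$ over $B$. If $\ell_B\le1$, then $|t^{\pm1}-1|\le\ell_B$ for $i,j\in B$. Lagrange's identity gives

$$|S_B^\perp|^2=|w_B|^{-2}\sum_{i<j\in B}(w_iS_j-w_jS_i)^2.$$

Insert (6) and apply Jensen's inequality:

$$\mathbb E[|S_B^\perp|^2\mid\Lambda]\le\frac CL\sum_{i<j\in B}\mathbb E[D_{ij}^2\mid\Lambda]+\frac{C\ell_B^2}{s^2}\,\mathbb E\Big[\frac{|\zeta_B|^2|g_B|^2}{|w_B|^2}\,\Big|\,\Lambda\Big].$$

The last expectation is at most $CL$, because $|\zeta_B|^2\le2|w_B|^2+2s^2|g_B|^2$. Lemma 2(ii) therefore bounds the right-hand side by $CL(\Delta_B\lambda\,\Delta_B\alpha+\ell_B^2)$.

For every block we also have the trivial bound

$$\mathbb E[|S_B^\perp|^2\mid\Lambda]\le\mathbb E|g_B|^2\le2L.$$

For a block inside $\{r+1,\dots,n\}$, we have $S_B=-w_B/s^2$, so $S_B^\perp=0$. At most one block straddles $r$.

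*Step 3: summing over blocks.* Let $\tilde X=X\Sigma^{-1/2}$, a standard Gaussian matrix, and let $\Xi=\mathbb E[\|\tilde X\|^2\mid\Lambda]$. Since $\lambda_iN_{ii}=|\tilde X^\top u_i|^2$, we have $\lambda_i\alpha_i\le\Xi$.

Let $\ell'_B$ be the range of $\log\alpha_i$ over $B$. The largest $\alpha_i$ in a block occurs at its smallest $\lambda_i$. Hence, if $\ell_B\le1$,

$$\Delta_B\lambda\,\Delta_B\alpha\le3\,\Xi\,\ell_B\ell_B'.$$

Use $\min(1,x)\le\sqrt x$ when $\ell_B\le1$, and the trivial bound when $\ell_B>1$. For every $B\subset\{1,\dots,r\}$ this gives

$$\mathbb E[|S_B^\perp|^2\mid\Lambda]\le CL\big(\sqrt{\Xi\,\ell_B\ell'_B}+\ell_B\big).$$

The $\alpha_i$ are monotone and lie between the extreme eigenvalues of $\Sigma^{-1}$. Therefore $\sum_B\ell'_B\le\log\kappa$. Also,

$$\sum_B\ell_B\le\log\kappa+2\log\operatorname{cond}(\tilde X).$$

We have $\mathbb E\Xi\le C(n+P)$. Chen and Dongarra (2005) show that $\mathbb E\log\operatorname{cond}(\tilde X)\le\log\max(n,P)+3$. Two applications of the Cauchy–Schwarz inequality now give

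$$\sum_B\mathbb E|S_B^\perp|^2\le CL\sqrt{n+P}\,\log(\kappa(n+P)).$$

There are at most $n/L$ blocks, so the bound from Step 1 completes the proof. ∎

### A.4 Proof of Theorem 1

Let $\mathcal G=\sigma(U,\Lambda,y^\circ)$. Given $G$, the choice of $U$ is independent of $y$. Conditioning $y_n$ on $\mathcal G$ is therefore the same as conditioning on $(G,y^\circ)$. Write

$$W=W(y),\qquad k_B^\circ=k_B(y^\circ),\qquad \psi_B=(\Pi_By)_n,\qquad t_B=(\Pi_B)_{nn}.$$

*Step 1: removing the unknown return.* The last row of $U$ is uniform on the sphere and independent of $(\Lambda,w)$. Hence

$$\|t_B\|_p\le CL/n,\qquad \|\psi_B/\sqrt{k_B}\|_p\le C\sqrt{L/n}.$$

The vectors in the range of $\Pi_B$ with last coordinate zero form a subspace of dimension at least $|B|-1$. On this subspace $y$ and $y^\circ$ have the same projection, which is Gaussian with covariance $s^2I$ given $(X,U)$. Thus

$$\|1/k_B\|_p+\|1/k_B^\circ\|_p\le C.$$

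Moreover,

$$\frac1{k_B^\circ}-\frac1{k_B}=\frac{2y_n\psi_B-y_n^2t_B}{|B|\,k_Bk_B^\circ}.$$

Multiply by $\psi_B$ or by $t_B$, apply Hölder's inequality, and sum over at most $n/L$ blocks. This gives

$$\|(W^\circ y-Wy)_n\|_p+\|W^\circ_{nn}-W_{nn}\|_p\le C/L. \tag{7}$$

*Step 2: moment bounds.* We have $\sum_Bt_B=1$ and $1/\hat v=\sum_Bt_B/k_B^\circ$. It follows that $\|1/\hat v\|_p\le C$. Jensen's inequality also gives

$$\hat v\le\sum_Bt_Bk_B^\circ\le2\sum_Bt_Bk_B+2y_n^2 .$$

Given $(\Lambda,w)$, the $L^p$ norm of $\sum_Bt_Bk_B$ is at most $C|y|^2/n$. Hence $\|\hat v\|_p\le C$.

Next, $(Wy)_n=-(U\hat S)_n$ and $|\hat S|^2=\sum_B|B|/k_B$, so $\|(Wy)_n\|_p\le C$. By (2),

$$(W^\circ y)_n=(y_n-\hat\mu)/\hat v .$$

Together with (7), this gives $\|y_n-\hat\mu\|_p+\|\mu-\hat\mu\|_p\le C$.

*Step 3: the conditional law.* The logarithmic derivative of the density of $y_n$ given $\mathcal G$ is

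$$(US)_n=-\mathbb E[e_n\mid\mathcal G,y_n]/s.$$

Define

$$E=(US)_n+(y_n-\hat\mu)/\hat v .$$

Independence of $U$ gives $\mathbb E\,(U(S-\hat S))_n^2=\mathbb E|S-\hat S|^2/n$. By Lemma 3 and (7), $\|E\|_2\le C\delta$.

Since $e_n$ is independent of $(X,\mathcal G)$,

$$\mathbb E[(US)_n\mid\mathcal G]=0,\qquad \mathbb E[(y_n-\hat\mu)(US)_n\mid\mathcal G]=-1.$$

Consequently,

$$\mu-\hat\mu=\hat v\,\mathbb E[E\mid\mathcal G],\qquad v+(\mu-\hat\mu)^2-\hat v=\hat v\,\mathbb E[(y_n-\hat\mu)E\mid\mathcal G].$$

Hölder's inequality and Step 2 yield

$$\mathbb E|\mu-\hat\mu|+\mathbb E(\mu-\hat\mu)^2+\mathbb E|v-\hat v|\le C\delta. \tag{8}$$

By the Gaussian logarithmic Sobolev inequality, the relative entropy of the conditional law with respect to $N(\hat\mu,\hat v)$ is at most $\hat v\,\mathbb E[E^2\mid\mathcal G]/2$. Pinsker's inequality and the Cauchy–Schwarz inequality complete part (i).

*Step 4: performance.* The MSE bound follows from (8), because

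$$\mathrm{MSE}(\hat\mu)=\mathrm{MSE}_*+\mathbb E(\mu-\hat\mu)^2.$$

Put $\pi_*=\mu/(\mu^2+v)$. Completing the square,

$$\mathrm{SR}_*^2-\big(2\mathbb E[\hat\pi y_n]-\mathbb E[\hat\pi^2y_n^2]\big)=\mathbb E[(\hat\pi-\pi_*)^2(\mu^2+v)]. \tag{9}$$

Since $v\ge s^2\ge1$, bounding the map $(\mu,v)\mapsto\mu/(\mu^2+v)$ and its derivatives gives

$$|\hat\pi-\pi_*|\le(1+1/\hat v)^{3/2}\min\{1,\ |\mu-\hat\mu|+|v-\hat v|\}.$$

By (8), Step 2 and the Cauchy–Schwarz inequality, (9) is at most $C\sqrt\delta$. The expression in parentheses in (9) is at most $\max\{\mathrm{SR}(\hat\pi),0\}^2$. This proves (ii).

Finally, given $(\Lambda,w)$, the variable $W_{nn}$ has mean $1/\mathcal H$ and variance at most $2\operatorname{tr}(W^2)/n^2$. Also $\mathcal H\le|y|^2/n$. Therefore (7) gives

$$\mathbb E|\hat v-\mathcal H|=\mathbb E\big[\hat v\,\mathcal H\,|W^\circ_{nn}-1/\mathcal H|\big]\le C(L^{-1}+n^{-1/2})\le C\delta.$$

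Combining this with (8) proves (iii). ∎

### A.5 Limits of the harmonic mean

From here on, limits of random quantities are in probability. When parameters are random, we apply Theorem 1 conditionally on them, with $\mu$ and $v$ also conditional on them. We then integrate the bounds, including the bound on (9).

This is valid in both models below. The moments of $\sigma$ are bounded, and $\sigma^2$ converges to a constant $\sigma_*^2$. We also have $\mathbb E\delta^2\to0$; under Assumption 3 this follows from $\kappa\le1+\|\Omega\|^2/a$.

**Lemma 4.** *In this setting, let $\bar\lambda_i$ be the eigenvalues of $G$ after an increasing affine rescaling. Let $q_i\ge1$ be random variables with $\max_iq_i=O_{\mathbb P}(1)$. Suppose the following.*

*(a) We have $n^{-1}\sum_B\big||w_B|^2-\sum_{i\in B}q_i\big|\to0$.*

*(b) Cut $\{1,\dots,n\}$ into $J$ intervals whose lengths differ by at most one. The mean absolute deviation of the $q_i$ from their interval means tends to zero as $n\to\infty$ and then $J\to\infty$.*

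*(c) The empirical law of the $\bar\lambda_i$ converges weakly to a law $\varrho$, and its version weighted by the $q_i$ converges to $k\varrho$. The law $\varrho$ has no atoms, except possibly one carried, up to $o(n)$ indices, by zero eigenvalues with $q_i=k(0)$.*

*Then $\mathcal H\to v_*:=(\int k^{-1}d\varrho)^{-1}$. The optimal invariant R-squared and Sharpe ratio converge to $r=1-v_*/\sigma_*^2$ and $\mathcal S(r)$, and the spectral rule attains both limits.*

*Proof.* Regard $(q_i)$ as a step function on $(0,1)$. Let $k^\#$ be $k$ composed with the decreasing quantile function of $\varrho$. By (c), the mean of $(q_i)$ over each of the $J$ intervals converges to the corresponding mean of $k^\#$. These piecewise means converge to $k^\#$ in $L^1(0,1)$ as $J\to\infty$. By (b), $(q_i)$ converges to $k^\#$ in $L^1(0,1)$.

Averaging over the blocks $B$ is an $L^1$ contraction. Applied to a fixed function it converges to the identity, because $L/n\to0$. By (a), the step function $(k_B)$ also converges to $k^\#$. Since $k^\#\ge1$,

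$$|1/k_B-1/k^\#|\le(1+1/k_B)\min\{1,|k_B-k^\#|\}.$$

The inverse moments of $k_B$ are bounded, so $\mathcal H\to v_*$. The bound $\mathcal H\le|y|^2/n$ gives convergence of expectations. Theorem 1 then gives the R-squared.

By Theorem 1, both $v$ and $\hat v$ converge to $v_*$, and

$$\mathbb Ee^{\mathrm ity_n}=e^{-t^2v_*/2}\,\mathbb Ee^{\mathrm it\mu}+o(1).$$

The left-hand side converges to $e^{-t^2\sigma_*^2/2}$. Hence $\mu$ converges in law to $N(0,\sigma_*^2-v_*)$, and $\mathbb E[\mu^2/(\mu^2+v)]\to\mathcal S(r)^2$. Attainment follows from the bound on (9) and Lemma 1. ∎

We will verify (b) as follows. Suppose that $\|M\|=O_{\mathbb P}(1)$ and

$$(\lambda_1-\lambda_r)\big(\lambda_{\max}(A)-\lambda_{\min}(A)\big)=O_{\mathbb P}(n). \tag{10}$$

Sum Lemma 2(iii), with weights $|I|/n$, over the intervals contained in $\{1,\dots,r\}$. Both $\lambda_i$ and $\alpha_i$ are monotone, so the Cauchy–Schwarz inequality gives

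$$\sum_I\sqrt{\Delta_I\lambda\,\Delta_I\alpha}=O_{\mathbb P}(\sqrt n).$$

The mean squared deviation of the $M_{ii}$ from their interval means is therefore

$$O_{\mathbb P}(J/n+J^{-1/2}). \tag{11}$$

### A.6 Proof of Theorem 2

Take $\bar\lambda_i=\lambda_i/T$. For positive eigenvalues put $q_i=s_*^2+\lambda_iv_i^\top\Gamma v_i$, and otherwise put $q_i=s_*^2$. Note that $\lambda_1=O_{\mathbb P}(n)$.

*Condition (a).* Given $(\Lambda,V)$, the vector $w'=\zeta+s_*g$ is centered Gaussian. Its covariance has diagonal $(q_i)$ and operator norm $O_{\mathbb P}(1)$. Thus $|w'_B|^2/|B|$ has conditional variance $O_{\mathbb P}(1/L)$, uniformly in $B$. Since $|w-w'|^2/n\to0$, condition (a) holds.

*Condition (b).* Equation (10) holds with $A=\Sigma^{-1}$. Apply (11) with $M=P\Gamma$. The factors $\lambda_i/P$ are monotone and bounded in probability, so their oscillation within an interval averages to $O_{\mathbb P}(1/J)$. The interval containing the last positive eigenvalue contributes $O_{\mathbb P}(1/J)$. This proves (b).

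*Condition (c).* We use the deterministic equivalent of Rubio and Mestre (2011). For deterministic $M$ of bounded norm and $\operatorname{Im}u>0$,

$$\frac1P\operatorname{tr}M\Big[(X^\top X/T-uI)^{-1}+u^{-1}(I+m(u)\Sigma)^{-1}\Big]\to0 .$$

With $M=P\Gamma$ this gives

$$\frac1n\sum_i\frac{q_i}{\bar\lambda_i-u}\to s_*^2m(u)+\int\frac{m(u)\,Q(dx)}{1+x\,m(u)}. \tag{12}$$

The numbers $q_i-s_*^2$ are bounded by a constant times $\bar\lambda_i$. Hence the second term comes from a measure that is absolutely continuous with respect to $\varrho$ and has no mass at zero. Also,

$$\operatorname{Im}\frac{m}{1+xm}=\frac{\operatorname{Im}m}{|1+xm|^2}.$$

Stieltjes inversion identifies the limiting weighted measure as $k\varrho$. Lemma 4 now gives the limits in (i).

We have $\int k\,d\varrho=\sigma_*^2$, so $r>0$ unless $k$ is constant. If $k$ were constant, (12) would make $\int Q(dx)/(1+xm)$ constant on an open set of values of $m$. By analyticity it would be constant on the upper half-plane. Letting $m\to\mathrm i\infty$ and $m\to0$ would then give $Q=0$, which is excluded.

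*Ridge regression.* Put $h=(G/T+zI)^{-1}$. By block inversion, the ridge forecast error is $(hy)_n/h_{nn}$. Uniformity of $U$, together with (a) and (c), gives

$$h_{nn}\to\int\frac{d\varrho}{\lambda+z},\qquad \mathbb E[(hy)_n^2\mid\Lambda,w]\to\int\frac{k\,d\varrho}{(\lambda+z)^2}.$$

Both $(hy)_n$ and $1/h_{nn}\le G_{nn}/T+z$ have bounded moments. The limiting MSE is therefore

$$\frac{\int k\,(\lambda+z)^{-2}d\varrho}{\big(\int(\lambda+z)^{-1}d\varrho\big)^2}.$$

By the Cauchy–Schwarz inequality, this equals $(\int k^{-1}d\varrho)^{-1}$ exactly when $k(\lambda)=t(\lambda+z)$ almost everywhere, for some $t>0$. By (4) and (12), that condition is equivalent to

$$s_*^2+\int\frac{Q(dx)}{1+xm}=tz+tc\int\frac{xH(dx)}{1+xm}$$

for all $m$ in the upper half-plane. Let $m\to\mathrm i\infty$, and then use uniqueness of Stieltjes transforms. The identity holds exactly when $tz=s_*^2$ and $Q(dx)=tc\,xH(dx)$. This proves (ii). ∎

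### A.7 Proof of Theorem 3

Let $K$ be the $n\times n$ matrix with entries $f_t^\top f_{t'}/d$. Its spectral law converges to $\nu$, and $\|K\|=O_{\mathbb P}(1)$. Given the factors, the columns of $X$ are i.i.d. $N(0,K+aI)$, and $y\sim N(0,I+bK)$ is independent of them.

An investor who sees the factors therefore gains nothing from $X$. Her predictive law is Gaussian with variance $1/[(I+bK)^{-1}]_{nn}$. The eigenvectors of $K$ are uniform, so this variance converges to $(\int(1+bx)^{-1}d\nu)^{-1}$. It is bounded by $1+bK_{nn}$, so its expectation also converges. As in Lemma 4, her best performance converges to $r(0)$ and $\mathcal S(r(0))$. These values bound the limiting performance of every investor who sees only noisy features.

*The case $0<\tau<\infty$.* Write $X=(K+aI)^{1/2}X_0$, where $X_0$ is standard Gaussian and independent of $K$. Put

$$\Theta=\sqrt{P/n}\,(X_0X_0^\top/P-I),\qquad \tilde G=G/P-aI.$$

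Then

$$\tilde G=K+\sqrt{n/P}\,(K+aI)^{1/2}\Theta\,(K+aI)^{1/2}. \tag{13}$$

We have $\|\Theta\|=O_{\mathbb P}(1)$, and the spectral law of $\Theta$ converges to the standard semicircle (Bai and Yin, 1988). Since $a\to\infty$ in this case,

$$\|\tilde G-K-\sqrt\tau\,\Theta\|\to0.$$

The matrices $K$ and $\Theta$ are independent and orthogonally invariant, hence asymptotically free (Collins and Śniady, 2006). Put $\omega(u)=u+\tau m_\tau(u)$. Subordination (Biane, 1998) gives, for continuous $\varphi$ and $\operatorname{Im}u>0$,

$$\frac1n\operatorname{tr}\big[\varphi(K)(\tilde G-uI)^{-1}\big]\to\int\frac{\varphi(x)\,\nu(dx)}{x-\omega(u)}. \tag{14}$$

The law $\varrho_\tau$ has a continuous density, and $m_\tau$ extends continuously to the real line (Biane, 1997). Where the density is positive, take imaginary parts in the equation for $m_\tau$. This shows that

$$\nu_\lambda(dx)=\frac{\tau\,\nu(dx)}{|x-\omega(\lambda)|^2}$$

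is a probability measure, with mean $\xi_\tau(\lambda)$. Stieltjes inversion of (14) shows that the spectral measure of $\tilde G$, weighted by $\varphi(K)$, converges to $(\int\varphi\,d\nu_\lambda)\,\varrho_\tau(d\lambda)$. Comparing total masses gives

$$\int\nu_\lambda\,\varrho_\tau(d\lambda)=\nu. \tag{15}$$

Apply Lemma 4 with $\bar\lambda_i=\lambda_i/P-a$ and $q_i=1+b\,u_i^\top Ku_i$. We have just proved (c), with $k=1+b\xi_\tau$. Given $(K,U)$, the vector $w$ is Gaussian with covariance $I+bU^\top KU$, which gives (a) as before.

Given $(K,\Lambda)$, the Wishart density shows that $U$ has law (5) with $A=(K+aI)^{-1}$. The eigenvalues of $A$ have range at most $\|K\|/a^2$, and those of $G$ have range $O_{\mathbb P}(P)$. Since $P/a^2=O(n)$, equation (10) holds. Applying (11) with $M=K$ gives (b). This proves (i) for $0<\tau<\infty$.

*Part (ii).* Each $\nu_\lambda$ is nondegenerate. Strict Jensen's inequality for $x\mapsto1/(1+bx)$, together with (15), gives $r(\tau)<r(0)$.

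Both $\lambda$ and $\xi_\tau(\lambda)$ have mean one under $\varrho_\tau$, whereas freeness gives

$$\int\lambda\,\xi_\tau(\lambda)\,d\varrho_\tau=\lim\frac{\operatorname{tr}(K\tilde G)}n=\int x^2d\nu>1.$$

Thus $\xi_\tau$ is not constant, and $r(\tau)>0$.

The variance of $\nu_\lambda$ is at most $\int|x-\omega(\lambda)|^2\nu_\lambda(dx)=\tau$. The gap in Jensen's inequality is then at most $b^2\tau$, so $r(\tau)\to r(0)$ as $\tau\to0$.

Let $\nu$ be supported in $[0,x_+]$. Because $\nu_\lambda$ has mass one,

$$\big||x-\omega(\lambda)|-\sqrt\tau\big|\le x_+\qquad\text{for all }x\in[0,x_+].$$

As $\tau\to\infty$, the density $d\nu_\lambda/d\nu$ therefore tends to one uniformly. Hence $\xi_\tau\to1$ and $r(\tau)\to0$.

*The cases $\tau=0$ and $\tau=\infty$.* An investor can add independent noise to her features, so optimal performance is nonincreasing in $a$. Compare $a$ with $a'=\sqrt{\tau'P/T}$, for a fixed $\tau'\in(0,\infty)$.

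If $\tau=0$, the optimal R-squared lies asymptotically between $r(\tau')$ and $r(0)$. If $\tau=\infty$, it lies asymptotically between $0$ and $r(\tau')$. Let $\tau'\to0$ or $\tau'\to\infty$, respectively, and use (ii). The same comparison applies to the Sharpe ratio. Theorem 1 shows that the spectral rule attains the limits.

*Part (iii).* If $a\to\infty$, equation (13) gives $\|\tilde G\|/a\to0$. Up to a scalar factor, the ridge matrix is

$$h=\Big(I+\frac{\tilde G}{a+z'}\Big)^{-1},\qquad z'=zT/P\ge0.$$

On the event $\|\tilde G\|\le a/2$, its Neumann series gives

$$\sup_{z\ge0}|h_{nn}-1|\le\frac{2\|\tilde G\|}a,\qquad \sup_{z\ge0}|(hy)_n-y_n|\le\sum_{j\ge1}\frac{|(\tilde G^jy)_n|}{a^j}.$$

Given $(\Lambda,w)$, the $L^2$ norm of the last sum is at most

$$\frac{|y|}{\sqrt n}\sum_{j\ge1}\Big(\frac{\|\tilde G\|}a\Big)^j\to0.$$

The ridge forecast $y_n-(hy)_n/h_{nn}$ therefore tends to zero, uniformly over $z\ge0$. ∎

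### A.8 Proof of Corollary 1

Fix $c$ and condition on $\Omega$. Then

$$\Sigma=\Omega\Omega^\top+aI,\qquad \gamma=\Sigma^{-1}\Omega\theta,\qquad \Gamma=\frac bd\,\Sigma^{-1}\Omega\Omega^\top\Sigma^{-1}.$$

Assumption 2 holds almost surely, with $H$ a shifted Marchenko–Pastur law, $\sigma_*^2=1+b$, and

$$Q(dx)=\frac{bc}{c_0}\Big(1-\frac ax\Big)H(dx).$$

The proof of Theorem 2 and Lemma 4 therefore give limits $r_c>0$ and $\mathcal S(r_c)$. By Lemma 1, these limits are optimal over all strategies. The comparison with observed factors gives $r_c\le r(0)$. Since $k\ge s_*^2$, we also have $r_c\le Q(\mathbb R)\le bc/c_0$, which tends to zero as $c\to0$.

Finally, take any sequence $c_j\to\infty$, and put $P_j=\lceil c_jT_j\rceil$. Choose $T_j$ so large that $P_j\le T_j^{3/2}$ and the optimal R-squared is within $1/j$ of $r_{c_j}$. Along this sequence,

$$a^2T_j/P_j\sim a_1^2c_j^{2\vartheta-1}.$$

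Theorem 3 gives the three stated limits. ∎
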